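# Asymptotic Behavior of the Fenchel Dual Functional: An Exact Qualification Condition for Continuous Supercoercive Costs, and Applications to Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auslender showed that, under a relative interior condition, the Fenchel dual of a strongly convex problem over an intersection of convex sets has two properties: its stationary sequences are minimizing, and they induce primal sequences converging to the solution. We determine exactly when this conclusion holds. Consider a convex problem in Hilbert space whose cost is supercoercive and is bounded, on its domain, near one feasible point. Its dual is asymptotically well behaved if and only if the feasible perturbations coincide with a cone near the origin and are realized there by a bounded set of primal points. Otherwise, every value above the dual infimum is taken along a stationary sequence. We also study the proximal Gauss–Seidel method for convex functions bounded below, with a Lipschitz coupling gradient and errors controlled by a residual test alone. Good asymptotic behavior is equivalent to convergence in value under all vanishing tolerances. In finite dimension, a nonincreasing tolerance sequence gives convergence in value for every such problem if and only if it is $O(k^{-1/2})$.

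**Key Words.** Convex analysis, duality, constraint qualifications, stationary sequences, Gauss–Seidel methods.

## 1. Introduction

In Ref. 1, Auslender examined the dual functionals behind several decomposition methods. His principal case is the problem of Han and Lou (Ref. 2): minimize a differentiable, strongly convex function $q$ over the intersection of closed convex sets $C_1,\dots,C_m\subset\mathbb R^n$. Theorem 3.1 in Ref. 1 assumes that $\bigcap_i\operatorname{ri}C_i\ne\varnothing$. It states that a dual sequence with bounded values and with subgradients tending to zero is minimizing, and that the associated primal sequence converges to the solution. The first property is the good asymptotic behavior of Auslender and Crouzeix (Ref. 3).

Auslender, Cominetti, and Crouzeix (Ref. 4; see also Ref. 5) developed this into a general theory of convex functions $f$ with $0\in\operatorname{ri}\operatorname{dom}f^*$. This condition is sufficient but not necessary. For linear constraints, Tseng and Bertsekas (Refs. 6 and 7) obtain convergence results without any interior point.

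The result closest to a converse that we know is due to Pauwels (Ref. 8). He considers a Legendre function that is continuous on a compact convex domain in $\mathbb R^n$. He proves that the Bregman distances from the terms of every convergent sequence to its limit tend to zero exactly when the domain is a polytope. The dual gap is a Bregman distance of the value function, so the two questions are related. Here, however, only one point of the domain matters, the domain may be neither closed nor bounded, and continuity of the value function has to be proved. On the geometry behind the continuity of convex functions at boundary points, see Howe (Ref. 9) and Ernst (Ref. 10).

In this paper, the relative interior condition is replaced by a condition (Q) that is necessary and sufficient. Section 2 expresses good asymptotic behavior through second differences of the conjugate. It then introduces the general problem, whose cost is supercoercive and is bounded on its domain near one feasible point.

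Section 3 contains the main result, Theorem 3.1. For such problems, good behavior of the dual is equivalent to (Q), and so depends only on the domain of the perturbed cost. When (Q) fails, good behavior fails at every level. For the Han–Lou problem, (Q) covers cases with no relative interior point, no polyhedrality, or no dual solution. For strictly convex bodies in dimension at least two, it reduces to Auslender's condition, which is therefore necessary there.

Section 4 treats the Gauss–Seidel variant of Ref. 1, with a Lipschitz coupling gradient and inexact steps. We show that good behavior is exactly what makes all vanishing residuals harmless. We also determine which nonincreasing tolerances are harmless without it.

All spaces are real Hilbert spaces. Standard facts of convex analysis can be found in Refs. 13 and 14. We write $B$ for the closed unit ball, $d(y|S)$ for the distance from $y$ to $S$, and $\sigma_S$ for the support function of $S$.

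## 2. Preliminaries

**2.1. Well-Behaved Functions and Their Conjugates.** Let $f$ be a closed proper convex function on $Y$ whose infimum $\beta=-f^*(0)$ is finite. We use two classical results.

By the Brøndsted–Rockafellar theorem, the range of $\partial f$ is a dense subset of $\operatorname{dom}f^*$.

By Minty's theorem, for $\eta>0$ and $w\in Y$ there is a unique pair $(y,c)$ with $c\in\partial f(y)$ and $c+\eta y=w$. By monotonicity, the pairs corresponding to $w$ and $w'$ satisfy
$$\|c-c'\|^2+\eta^2\|y-y'\|^2\le\|w-w'\|^2.\tag{1}$$

**Definition 2.1.** (Refs. 1 and 3.) A sequence $\{y^k\}$ is stationary if there are $c^k\in\partial f(y^k)$ with $\|c^k\|\to0$. It is minimizing if $f(y^k)\to\beta$. We write $f\in\mathscr F$ if all stationary sequences are minimizing. We write $f\in\mathscr F_1$ if this holds for those along which $f$ is bounded above.

For $\delta>0$, define in $[0,+\infty]$
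$$\Gamma(\delta)=\sup\{f(y)-\beta:\ d(0|\partial f(y))<\delta\},$$
$$\Omega(\delta)=\sup\{f^*(2u)-2f^*(u)+f^*(0):\ u\in\operatorname{dom}f^*,\ \|u\|<\delta\}.$$
The first set is nonempty because $0\in\operatorname{dom}f^*$. Clearly, $f\in\mathscr F$ if and only if $\Gamma(\delta)\to0$ as $\delta\to0$. Part (ii) below is essentially the level criterion of Ref. 3; we prove it in the form needed here.

**Proposition 2.1.**

(i) For each $\delta>0$, we have $\Gamma(\delta)\le\Omega(\delta)\le\Gamma(2\delta)$.

(ii) If $\beta<\lambda<\beta+\Gamma(\delta)$ for all $\delta>0$, there is a stationary sequence with $f(y^k)=\lambda$ for all $k$. In particular, $f\in\mathscr F$ if and only if $f\in\mathscr F_1$.

**Proof.**

(i) If $c\in\partial f(y)$, then $y\in\partial f^*(c)$, so $\langle y,c\rangle\le f^*(2c)-f^*(c)$. Hence
$$f(y)-\beta=\langle y,c\rangle-f^*(c)+f^*(0)\le f^*(2c)-2f^*(c)+f^*(0).$$
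This gives the first inequality.

For the second, assume $\Gamma(2\delta)<\infty$ and let $u\in\operatorname{dom}f^*$ with $\|u\|<\delta$. Choose $c_0\in\partial f(y_0)$ with $\|c_0\|<2\delta-2\|u\|$. For $\eta>0$, let $c\in\partial f(y)$ satisfy $c+\eta(y-y_0)=2u$.

Monotonicity gives $\langle c-c_0,2u-c\rangle\ge0$. Thus $c$ lies in the ball with diameter $[c_0,2u]$, and $\|c\|\le\|c_0\|+2\|u\|<2\delta$. It follows that $f(y)\le\beta+\Gamma(2\delta)$.

The point $y$ maximizes over $w$ the left side below. Therefore, for all $w$,
$$\langle w,2u\rangle-f(w)-\tfrac\eta2\|w-y_0\|^2\le2\big(\langle y,u\rangle-f(y)\big)+f(y)\le2f^*(u)-f^*(0)+\Gamma(2\delta).$$
Let $\eta\to0$, and then take the supremum over $w$.

(ii) Given $\delta$, take $c_0\in\partial f(y_0)$ with $\|c_0\|<\delta$ and $f(y_0)>\lambda$. For $t>0$, let $y_t$ minimize $f+\|\cdot-y_0\|^2/(2t)$. Then $c_t=(y_0-y_t)/t\in\partial f(y_t)$, and monotonicity gives $\|c_t\|\le\|c_0\|$.

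For $s,t\ge0$, we have $y_t-y_s=-s(c_t-c_s)+(s-t)c_t$. Taking the inner product with $y_t-y_s$ gives $\|y_t-y_s\|\le\delta|t-s|$. Hence $|f(y_t)-f(y_s)|\le\delta^2|t-s|$.

Moreover, $f(y_t)\le f(w)+\|w-y_0\|^2/(2t)$ for every $w$, so $f(y_t)\to\beta$ as $t\to\infty$. Thus $f(y_t)=\lambda$ for some $t$. Apply this with $\delta=1/k$. □

Set
$$K=\mathbb R_+\operatorname{dom}f^*,\qquad N=\{y:\langle y,u\rangle\le0,\ \forall u\in K\}.$$
The cone $N$ is the recession cone of $f$; in particular, $f(y+n)\le f(y)$ for $n\in N$. The functions of Ref. 4 are those for which $K$ is a subspace.

**Proposition 2.2.** The following statements are equivalent:

(a) $f^*$ is bounded above on $K\cap\delta B$ for some $\delta>0$;

(b) there are $\delta>0$ and $M$ such that $f(y)\ge\delta\,d(y|N)-M$ for all $y$;

(c) whenever $c^k\in\partial f(y^k)$ and $c^k\to0$, we have $f(y^k)\to\beta$ and $f^*(c^k)\to f^*(0)$;

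(d) for some $\delta>0$, both $f(y)$ and $f^*(c)$ are bounded above on $\{(y,c):c\in\partial f(y),\ \|c\|<\delta\}$.

If (a) holds, then $K$ is closed, and there is $\Lambda\ge0$ such that
$$f^*(u)\le f^*(0)+\Lambda\|u\|,\qquad\forall u\in K\cap\delta B.\tag{2}$$

**Proof.** Assume (a), with bound $M$. Convexity along rays gives (2). The set $K\cap\delta B=\{f^*\le M\}\cap\delta B$ is closed, so $K$ is closed. By Moreau's decomposition,
$$f(y)\ge\sup_{u\in K\cap\delta B}\langle y,u\rangle-M=\delta\,d(y|N)-M,$$
which is (b). Conversely, $\langle y,u\rangle\le\delta\,d(y|N)$ for $u\in K\cap\delta B$, so (b) implies (a).

Under (a), inequality (2) and lower semicontinuity show that the restriction of $f^*$ to $K$ is continuous at $0$. Hence $\Omega$ tends to zero at $0$, and Proposition 2.1(i) gives (c). If (d) fails for each $\delta=1/k$, we obtain a sequence violating (c). Thus (c) implies (d).

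Finally, assume (d). Then $\Omega(\delta/2)\le\Gamma(\delta)<\infty$. So $2u\in\operatorname{dom}f^*$ whenever $u\in\operatorname{dom}f^*$ and $\|u\|<\delta/2$.

Let $u\in K$ with $\|u\|<\delta$. For large $j$, we have $2^{-j}u\in\operatorname{dom}f^*$, and $j$ doublings give $u\in\operatorname{dom}f^*$. Hence $u$ is a limit of subgradients of $f$ of norm less than $\delta$. By lower semicontinuity, the bound on $f^*$ in (d) holds at $u$. This proves (a) with radius $\delta/2$. □

**2.2. The Perturbed Problem and Its Dual.** Let $\Phi$ be a closed proper convex function on $X\times Y$, and set $v(u)=\inf_x\Phi(x,u)$. The primal and dual problems are
$$\text{(P)}\quad\alpha=\inf_x\Phi(x,0),\qquad\qquad\text{(D)}\quad\beta=\inf_y g(y),\quad g(y)=\Phi^*(0,y)=v^*(y).$$
We make the following assumptions:

(H1) for each $\delta>0$, $\Phi(x,u)/\|x\|\to+\infty$ as $\|x\|\to\infty$, uniformly for $\|u\|\le\delta$;

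(H2) there are $(z,0)\in\operatorname{dom}\Phi$, $r>0$, and $M_0\ge0$ such that $\Phi\le M_0$ at all points of $\operatorname{dom}\Phi$ within distance $r$ of $(z,0)$.

Neither assumption is a constraint qualification. Both hold whenever $\Phi$ is the sum of a continuous supercoercive convex function of $x$ and the indicator of a closed convex set meeting $X\times\{0\}$.

By (H1) and weak lower semicontinuity, the infimum defining $v(u)$ is attained when it is not $+\infty$, and $v$ is closed and proper. Hence $g^*=v$ and $\beta=-\alpha$.

If $c\in\partial g(y)$, we call any minimizer $x$ of $\Phi(\cdot,c)$ an associated primal point. It satisfies
$$\Phi(x,c)=v(c)=\langle y,c\rangle-g(y).\tag{3}$$

Let $U=\operatorname{dom}v$ be the set of feasible perturbations. The symbols $\Gamma$, $\Omega$, $N$, and $K=\mathbb R_+U$ now refer to $f=g$. Our qualification condition is:

**(Q)** there are $\delta,R>0$ such that, for each $u\in K\cap\delta B$, some $x\in RB$ satisfies $(x,u)\in\operatorname{dom}\Phi$.

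In words, $U$ coincides near the origin with the cone it generates, and small feasible perturbations are realized by a bounded set of points. The condition involves only $\operatorname{dom}\Phi$.

## 3. Characterization of Well-Behaved Dual Functionals

We first treat the general problem, and then two of the problems considered in Ref. 1.

**3.1. The General Problem.**

**Theorem 3.1.** Under Assumptions (H1) and (H2), the following statements are equivalent:

(i) (Q) holds;

(ii) $g\in\mathscr F$;

(iii) $g\in\mathscr F_1$;

(iv) $\Gamma(\delta)<\infty$ for some $\delta>0$;

(v) there are $\delta>0$ and $M$ such that $g(y)\ge\delta\,d(y|N)-M$ for all $y$.

Suppose that they hold, that $c^k\in\partial g(y^k)$ tends to zero, and that $x^k$ are associated primal points. Then $\Phi(x^k,c^k)\to\alpha$, the sequence $\{x^k\}$ is bounded, and its weak cluster points solve (P).

If they fail, then for every $\lambda>\beta$ there is a stationary sequence with $g(y^k)=\lambda$ for all $k$.

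**Proof.**

*Step 1.* Assume (Q), and set $t=r/(r+R+\|z\|+\delta)$. For $u\in K\cap\delta B$, take $x$ as in (Q). The point $(1-t)(z,0)+t(x,u)$ belongs to $\operatorname{dom}\Phi$ and lies within distance $r$ of $(z,0)$. Hence $v\le M_0$ on $K\cap t\delta B$.

By Proposition 2.2, this bound implies (v), and (v) implies (ii). Statements (ii) and (iii) are equivalent by Proposition 2.1(ii). Clearly, (ii) implies (iv).

*Step 2.* Assume (iv), and set $G=\max\{0,\beta+\Gamma(\delta)\}$. Let $c\in\partial g(y)$ with $\|c\|<\delta$, so that $g(y)\le G$. Let $x$ be an associated primal point, and set
$$t=r/(r+\delta+\|x-z\|).$$
The point $(1-t)(z,0)+t(x,c)$ belongs to $\operatorname{dom}\Phi$ and lies within distance $r$ of $(z,0)$. By (H2), Fenchel's inequality, and (3),
$$M_0\ge v(tc)\ge t\langle y,c\rangle-g(y)=t\,\Phi(x,c)-(1-t)g(y)\ge t\,\Phi(x,c)-G.$$
Consequently,
$$\Phi(x,c)\le(M_0+G)(r+\delta+\|x-z\|)/r.\tag{4}$$

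By (H1) and (4), all these points $x$ lie in one bounded set. Using (4) again, $v(c)=\Phi(x,c)$ is bounded above independently of $(y,c)$. Thus statement (d) of Proposition 2.2 holds, and $v$ is bounded above on $K\cap\delta'B$ for some $\delta'>0$.

By (H1), the minimizers of $\Phi(\cdot,u)$ for $u\in K\cap\delta'B$ form a bounded set. This is (Q), and the five statements are equivalent.

*Step 3.* When they hold, Proposition 2.2(c) gives $\Phi(x^k,c^k)=v(c^k)\to\alpha$. Then $\{x^k\}$ is bounded by (H1). Each weak cluster point $\bar x$ satisfies $\Phi(\bar x,0)\le\alpha$, by weak lower semicontinuity.

When they fail, $\Gamma\equiv+\infty$, and Proposition 2.1(ii) applies to every $\lambda>\beta$. □

**Remark 3.1.** The convergence of the primal values can be characterized separately. By the Brøndsted–Rockafellar theorem and lower semicontinuity, the upper limit of $v$ at $0$ is the same along $U$ as along the range of $\partial g$. Hence $\Phi(x^k,c^k)\to\alpha$ for all stationary sequences if and only if $v|_U$ is continuous at $0$. By Proposition 2.2, (Q) amounts to this continuity together with $U\cap\delta B=K\cap\delta B$ for some $\delta>0$.

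We next estimate the dual gap in terms of the subgradient. Set
$$\omega(\delta)=\alpha-\inf\{v(u):\|u\|<\delta\}.$$
Since $v$ is closed, proper, and convex, $\omega$ is finite, nondecreasing, and tends to zero with $\delta$.

**Theorem 3.2.** Assume (H1), (H2), and (Q). There is $\Lambda\ge0$ such that, for all small $\delta>0$,
$$2\omega(\delta/2)-\omega(\delta)\le\Gamma(\delta)\le2\omega(\delta)+2\Lambda\delta.\tag{5}$$
For $0<\gamma<1$, we have $\Gamma(\delta)=O(\delta^\gamma)$ if and only if $\omega(\delta)=O(\delta^\gamma)$. If (D) has a solution, then $\Gamma(\delta)=O(\delta)$.

**Proof.** For small $u\in U$, inequality (2) gives $v(2u)\le\alpha+2\Lambda\|u\|$. Moreover,
$$v(2u)-2v(u)+\alpha=2\big(\alpha-v(u)\big)-\big(\alpha-v(2u)\big).$$
Therefore $\Omega(\delta)\le2\omega(\delta)+2\Lambda\delta$ and $\Omega(\delta/2)\ge2\omega(\delta/2)-\omega(\delta)$. Proposition 2.1(i) yields (5).

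The upper bound in (5) proves one implication. For the other, put $\psi(\delta)=\delta^{-\gamma}\omega(\delta)$. The lower bound gives
$$\psi(\delta/2)\le2^{\gamma-1}\big(\psi(\delta)+\delta^{-\gamma}\Gamma(\delta)\big).$$
Since $2^{\gamma-1}<1$, the function $\psi$ is bounded along a sequence $2^{-j}\delta_0$. By monotonicity of $\omega$, it is bounded near $0$.

Finally, a dual solution $y^*$ belongs to $\partial v(0)$, so $\omega(\delta)\le\|y^*\|\delta$. □

We close this subsection with two cases in which (Q) is automatic.

**Proposition 3.1.** Assume (H1) and (H2). If $K$ is a closed subspace or a finitely generated cone, then (Q) holds.

**Proof.** In the first case, $v$ is a closed convex function on the Hilbert space $K$ with an absorbing domain. It is therefore continuous at $0$ relative to $K$. Proposition 2.2 and Theorem 3.1 give (Q).

In the second case, choose generators $u^j\in U$ and points $x^j$ with $(x^j,u^j)\in\operatorname{dom}\Phi$. Each $u\in K$ is a nonnegative combination $\sum_j\lambda_ju^j$ of linearly independent generators. Hence $\sum_j\lambda_j\le M\|u\|$, with $M$ independent of $u$. For $\|u\|\le1/M$, take $x=z+\sum_j\lambda_j(x^j-z)$. □

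**3.2. The Han–Lou Problem.** Let $Y=X^m$, and assume the following:

(A) the sets $C_i\subset X$ are closed and convex, $C=\bigcap_iC_i$ is nonempty, $q:X\to\mathbb R$ is continuous, and $q-\rho\|\cdot\|^2$ is convex for some $\rho>0$.

Set $\Phi(x,u)=q(x)$ if $x\in\bigcap_i(C_i+u_i)$, and $\Phi(x,u)=+\infty$ otherwise. Then (H1) and (H2) hold, and
$$g(y)=q^*\Big(\sum_iy_i\Big)+\sum_i\sigma_{C_i}(-y_i),\qquad U=\Big\{u:\bigcap_i(C_i+u_i)\ne\varnothing\Big\}.$$
This $g$ is the dual functional of Ref. 1. Condition (Q) requires that, for some $\delta,R>0$,
$$RB\cap\bigcap_i(C_i+u_i)\ne\varnothing,\qquad\forall u\in\mathbb R_+U,\ \|u\|\le\delta.$$
It does not involve $q$.

The function $q^*$ has a Lipschitz gradient, and the associated primal point is $x(y)=\nabla q^*(\sum_iy_i)$. Let $x^*$ be the solution of (P). Since $\sigma_{C_i}(-y_i)\ge-\langle y_i,x^*\rangle$ and $\sum_iy_i\in\partial q(x(y))$, we have the usual estimate
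$$g(y)-\beta\ge q(x^*)-q(x(y))-\Big\langle\sum_iy_i,\,x^*-x(y)\Big\rangle\ge\rho\|x(y)-x^*\|^2.\tag{6}$$

**Theorem 3.3.** Assume (A). If (Q) holds, every stationary sequence is minimizing and satisfies $\|x(y^k)-x^*\|\to0$. If (Q) fails, every level $\lambda>\beta$ carries a stationary sequence.

Condition (Q) holds in each of the following cases:

(a) $X=\mathbb R^n$, and some $z\in C$ lies in $\operatorname{ri}C_i$ for every nonpolyhedral $C_i$;

(b) $m=2$, and $C_2$ is a closed half-space or a closed hyperplane;

(c) $X=\mathbb R^n$, all the $C_i$ are cones, and $C=\{0\}$.

Furthermore:

(d) if $m=2$ and $C_1$ is bounded, then (Q) holds if and only if $C_1-C_2$ coincides with a cone near $0$;

(e) if $X=\mathbb R^n$ with $n\ge2$, and each $C_i$ has nonempty interior and no segment in its boundary, then (Q) holds if and only if $\bigcap_i\operatorname{int}C_i\ne\varnothing$.

**Proof.** The first two assertions follow from Theorem 3.1 and (6). Fix $z\in C$, chosen as stated in case (a). Then
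$$K=\{(x-d_1,\dots,x-d_m):\ x\in X,\ d_i\in\mathbb R_+(C_i-z)\}.$$

(a) Each cone $\mathbb R_+(C_i-z)$ is a subspace or is polyhedral. So $K$ is finitely generated, and Proposition 3.1 applies.

(b) Write $C_2=\{x:\langle a,x\rangle\in J\}$, where $J$ is a half-line or a point. For $d\in C_1$, the point $d+u_1$ lies in $C_2+u_2$ exactly when
$$\langle a,u_1-u_2\rangle\in J-\langle a,d\rangle.$$
The interval $I=J-\langle a,C_1\rangle$ contains $0$. On each side of $0$ that meets $I$, choose one element of $I$ and a point of $C_1$ realizing it. Let $S$ be the convex hull of $z$ and these at most two points. Then $J-\langle a,S\rangle$ contains all small elements of $\mathbb R_+I$. So each small $u\in K$ is realized by a point of $S+u_1$.

(c) Here $U=K$. If (Q) failed, there would be bounded $u^k$ and points $x^k\in\bigcap_i(C_i+u_i^k)$ with $\|x^k\|\to\infty$. A cluster point of $x^k/\|x^k\|$ would be a nonzero element of $C$.

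(d) The bound on $x$ in (Q) is automatic. Moreover, $U$ is the inverse image of $C_1-C_2$ under the continuous open linear map $u\mapsto u_2-u_1$.

(e) Linear maps preserve relative interiors (Ref. 14, Theorem 6.6), so
$$\operatorname{int}U=\Big\{u:\bigcap_i(\operatorname{int}C_i+u_i)\ne\varnothing\Big\}.$$
If $0\in\operatorname{int}U$, then $K=Y$ and (Q) holds. Suppose now that $0\notin\operatorname{int}U$ and that (Q) holds. Then $K$ is closed, has interior points, and lies in a half-space.

Let $u$ be a boundary point of $K$ with $\|u\|\le\delta$. Choose $x\in\bigcap_i(C_i+u_i)$, and put $w=(x+z)/2$. The point $w-u_i/2$ is the midpoint of $x-u_i$ and $z$. It therefore lies in $\operatorname{int}C_i$ unless $u_i=x-z$.

If this exception occurred for at most one index, a small displacement of $w$ would give $u/2\in\operatorname{int}U\subset\operatorname{int}K$, which is false. Hence $u_i=u_j$ for some $i\ne j$.

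By homogeneity, the boundary of $K$ lies in a finite union of subspaces of codimension $n\ge2$. The complement of this union is connected and dense. It meets both $\operatorname{int}K$ and $Y\setminus K$, so it meets the boundary of $K$. This is a contradiction. □

**Remark 3.2.** Theorem 3.1 in Ref. 1 is contained in case (a).

For a disk and a tangent line in the plane, $g\in\mathscr F$ by (b). Yet, for differentiable $q$, problem (D) has no solution unless $\nabla q(x^*)$ is normal to the line. The additional conclusion of Ref. 4, that stationary sequences approach the dual solution set, therefore does not extend to (Q).

For two externally tangent disks, $g\notin\mathscr F_1$ by (e), whatever the cost. In that case $x(y^k)\to x^*$ still holds along stationary sequences, by compactness.

In the next example, both properties fail. It will be used again in Section 4.

**Example 3.1.** Let $l_1,l_2,\dots$ be positive integers with $l_{j+1}\ge4l_j$. Make one of the choices
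$$H=\mathbb R^2,\qquad n_j=l_j^{-1/2}(1,-2^{-j}),\qquad p_j=l_j^{1/2}(2,2^j),\tag{7a}$$
$$H=\ell^2,\qquad n_j=l_j^{-1/2}\xi_j,\qquad p_j=l_j^{1/2}\xi_j,\tag{7b}$$
where $\{\xi_j\}$ is orthonormal. In both cases,
$$\langle n_i,p_j\rangle\le1=\langle n_j,p_j\rangle,\qquad\forall i,j.$$
For (7a), this follows from $\langle n_i,p_j\rangle=(l_j/l_i)^{1/2}(2-2^{j-i})$.

In $X=H\times\mathbb R$, let $C_1$ be the closed convex cone generated by the vectors $(n_j,1)$. Let $C_2=\{0\}\times\mathbb R$ and $q=\frac12\|\cdot\|^2$. Then $x^*=0$, $\beta=0$, and $y=0$ solves (D).

Set $\hat y^j=((-p_j,1),(p_j,0))$, so that $\|\hat y^j\|\le2\|p_j\|$. At $y=t\hat y^j$ with $t\ge0$, both support functions in $g$ vanish. They are attained at $t(n_j,1)\in C_1$ and $(0,t)\in C_2$, respectively. Hence
$$g(t\hat y^j)=t^2/2,\qquad x(t\hat y^j)=(0,t),\qquad\big((-tn_j,0),0\big)\in\partial g(t\hat y^j).\tag{8}$$
Thus $\{\hat y^j\}$ is stationary, while $g(\hat y^j)=1/2$ and $x(\hat y^j)=(0,1)$.

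**Remark 3.3.** In Theorem 3.1, (H1) cannot be weakened to coercivity. With the sets of Example 3.1 and $q=\|\cdot\|$, the function $g$ is an indicator. It belongs to $\mathscr F$, although (Q) fails.

Nor can the bound in (H2) be dropped. Take $X=\{0\}$ and $Y=\mathbb R^2$. Let $v(u)=u_1^4/u_2^2$ for $u_2>0$, with $v(0)=0$ and $v=+\infty$ elsewhere. Then (Q) holds, but $\Omega\equiv+\infty$.

**3.3. Separable Costs with Linear Constraints.** Let $q(x)=\sum_{j=1}^nf_j(x_j)$, where each $f_j$ is closed, proper, convex, and cofinite on $\mathbb R$. We minimize $q$ subject to $Ax=b$. Set $\Phi(x,u)=q(x)$ if $Ax-b=u$, and $\Phi(x,u)=+\infty$ otherwise. Then $g(y)=q^*(A^ty)-\langle b,y\rangle$.

**Corollary 3.1.** If some $z\in\operatorname{dom}q$ satisfies $Az=b$, then $g\in\mathscr F$. The primal points associated with a stationary sequence are bounded, and their cluster points are optimal.

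**Proof.** Cofiniteness gives (H1). A closed convex function of one variable is continuous relative to its domain, which gives (H2). The cone $K=A\big(\prod_j\mathbb R_+(\operatorname{dom}f_j-z_j)\big)$ is finitely generated. Apply Proposition 3.1 and Theorem 3.1. □

This contains Theorem 3.3 in Ref. 1, without its relative interior assumption. For strictly convex costs, mere feasibility is already the setting of Ref. 6.

## 4. The Gauss–Seidel Method with Errors

Let $Y=Y_1\times\dots\times Y_m$ and
$$h(y)=h_0(y)+\sum_{i=1}^mh_i(y_i),$$
where all the functions are closed, proper, and convex. We assume the following:

(E) $\beta=\inf h$ is finite, $h_0$ is differentiable on an open set containing $\prod_{i\ge1}\operatorname{dom}h_i$, and $\nabla h_0$ is $L$-Lipschitz on this product.

The dual functional of Section 3.2 satisfies (E).

**Algorithm 4.1.** Choose $y^0\in\operatorname{dom}h$ and tolerances $\varepsilon_k\ge0$. For $k\ge1$, write
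$$y^{i,k}=(y_1^k,\dots,y_i^k,y_{i+1}^{k-1},\dots,y_m^{k-1}).$$
Find successively $y_1^k,\dots,y_m^k$ and residuals $e_i^k$ such that
$$e_i^k\in\nabla_ih_0(y^{i,k})+\partial h_i(y_i^k)+y_i^k-y_i^{k-1},\qquad\|(e_1^k,\dots,e_m^k)\|\le\varepsilon_k.\tag{9}$$

Any resulting sequence is called a run. For $\varepsilon_k=0$, this is Algorithm 4.1 in Ref. 1. Set $a_k=\|y^k-y^{k-1}\|$ and $\kappa=1+L\sqrt m$.

**Proposition 4.1.** Assume (E).

(i) Along a run, there are $c^k\in\partial h(y^k)$ such that
$$h(y^k)\le h(y^{k-1})-a_k^2+\varepsilon_ka_k,\qquad\|c^k\|\le\kappa a_k+\varepsilon_k.\tag{10}$$

(ii) A sequence in $\operatorname{dom}h$ is a run if it has subgradients $c^k\in\partial h(y^k)$ with $\|c^k\|+\kappa a_k\le\varepsilon_k$ for all $k\ge1$.

(iii) A run is minimizing if, for each $\lambda>\beta$, there is $\tau>0$ such that the subgradients in (i) satisfy
$$\|c^k\|\ge(2\kappa+1)\varepsilon_k+\tau k^{-1/2}\tag{11}$$
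for all large $k$ with $h(y^k)>\lambda$.

**Proof.** We have $\partial h(y)=\nabla h_0(y)+\prod_i\partial h_i(y_i)$. Relate $c^k$ and $e^k$ by
$$c_i^k=e_i^k-(y_i^k-y_i^{k-1})+\nabla_ih_0(y^k)-\nabla_ih_0(y^{i,k}).$$
The inclusions in (9) are then equivalent to $c^k\in\partial h(y^k)$, and $\|c^k-e^k\|\le\kappa a_k$. This proves (ii) and the second inequality in (10).

With $y^{0,k}=y^{k-1}$, the subgradient inequality in block $i$ gives
$$h(y^{i,k})\le h(y^{i-1,k})+\langle e_i^k,y_i^k-y_i^{k-1}\rangle-\|y_i^k-y_i^{k-1}\|^2.$$
Summing over $i$ proves the first inequality in (10).

For (iii), inequalities (10) and (11) give $a_k\ge2\varepsilon_k+\tau k^{-1/2}/\kappa$. Hence, for each large $k$,
$$h(y^k)\le\lambda\qquad\text{or}\qquad h(y^k)\le h(y^{k-1})-\tau^2/(2\kappa^2k).$$
Since $h$ is bounded below and the harmonic series diverges, the first alternative occurs for some such $k$. It then holds for all later $k$. □

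**Theorem 4.1.** Under Assumption (E), $h\in\mathscr F$ if and only if every run with $\varepsilon_k\to0$ is minimizing. In particular, for the Han–Lou dual under (A), all these runs are minimizing if and only if (Q) holds.

**Proof.**

(i) Let $h\in\mathscr F$ and $\lambda>\beta$. There is $\delta>0$ such that all subgradients at points where $h>\lambda$ have norm at least $\delta$. If $\varepsilon_k\to0$, this gives (11), and the run is minimizing.

(ii) Conversely, let $s^j\in\partial h(w^j)$ with $s^j\to0$. For each $j$, choose $\eta>0$ with $\eta\|w^{j+1}-w^j\|\le1/j$. For $t\in[0,1]$, let $c_t\in\partial h(y_t)$ solve
$$c_t+\eta y_t=(1-t)(s^j+\eta w^j)+t(s^{j+1}+\eta w^{j+1}).$$
By (1), $y_t$ is a continuous path from $w^j$ to $w^{j+1}$, and
$$\|c_t-s^j\|\le\|s^{j+1}-s^j\|+1/j.$$

Select finitely many points along this path, including its endpoints, with consecutive distances at most $1/j$. Concatenating these lists gives a sequence with $a_k\to0$ and $c^k\to0$. By Proposition 4.1(ii), it is a run with vanishing tolerances, and so it is minimizing. Its subsequence $\{w^j\}$ is therefore minimizing.

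The last assertion follows from Theorem 3.1. □

We now drop all assumptions on the asymptotic behavior of $h$.

**Theorem 4.2.**

(i) Assume (E). Every run is minimizing if $\varepsilon_k=o(k^{-1/2})$. If $Y$ is finite dimensional, $\varepsilon_k=O(k^{-1/2})$ suffices.

(ii) Let $\{\varepsilon_k\}$ be nonincreasing and not $O(k^{-1/2})$. There are a Han–Lou problem with two cones in $\mathbb R^3$ and a run, started at a dual solution, along which $g(y^k)$ and $x(y^k)$ are unbounded.

(iii) Let $\{\varepsilon_k\}$ be nonincreasing and not $o(k^{-1/2})$. There are a Han–Lou problem with two cones in $\ell^2\times\mathbb R$ and a run for which $g(y^k)\not\to\beta$ and $x(y^k)\not\to x^*$.

**Proof.**

(i) We first show that, if $\varepsilon_k^2\le E/k$ for all $k$, then
$$\sup_kh(y^k)<\infty,\qquad\|y^k\|=O(\sqrt k).\tag{12}$$
Set $\varphi_k=h(y^k)-\beta\ge0$, $b_k=\kappa a_k+\varepsilon_k$, and $S_k=\sum_{j=1}^kb_j$. Then $\|y^k-y^0\|\le S_k$. By (10) and the subgradient inequality,
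$$\varphi_k\le\varphi_{k-1}-b_k^2/(4\kappa^2)+E/k,\qquad\varphi_k\le\varphi_0+b_kS_k.\tag{13}$$

Let $\theta=1/(32\kappa^2)$ and $W_n=\sum_{k=1}^nk^\theta b_k^2$. We need the Hardy-type inequality
$$\sum_{k=1}^nk^{\theta-1}b_kS_k\le4W_n.\tag{14}$$
It follows from $2b_kb_j\le(k/j)^{1/2}b_k^2+(j/k)^{1/2}b_j^2$ and the bounds
$$\sum_{j\le k}j^{-1/2}\le2k^{1/2},\qquad\sum_{k\ge j}k^{\theta-3/2}\le5j^{\theta-1/2}.$$

Multiply the first inequality in (13) by $k^\theta$ and sum by parts. Use $(k+1)^\theta-k^\theta\le\theta k^{\theta-1}$ and $\sum_{k\le n}k^{\theta-1}\le n^\theta/\theta$. Together with the second inequality in (13) and with (14), this gives
$$n^\theta\varphi_n+\frac{W_n}{4\kappa^2}\le\varphi_0+\theta\sum_{k=1}^nk^{\theta-1}\varphi_k+\frac E\theta n^\theta\le\Big(2\varphi_0+\frac E\theta\Big)n^\theta+\frac{W_n}{8\kappa^2}.$$
Hence $\varphi_n=O(1)$ and $W_n=O(n^\theta)$. By the Cauchy–Schwarz inequality, $S_n^2\le W_n\sum_{k\le n}k^{-\theta}=O(n)$. This proves (12).

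Now fix $\lambda>\beta$ and a point $w$ with $h(w)<\lambda$. Let $N$ be the recession cone of $h$, and let $r^k$ be the projection of $y^k$ on $N$. Since $h(w+r^k)\le h(w)$, each $k\ge1$ with $h(y^k)>\lambda$ satisfies
$$0<\lambda-h(w)\le\langle c^k,y^k-r^k-w\rangle\le\|c^k\|\big(d(y^k|N)+\|w\|\big).\tag{15}$$
By (12), $\sqrt k\,\|c^k\|$ is bounded away from zero along these indices. This gives (11) when $\varepsilon_k=o(k^{-1/2})$.

Suppose that $Y$ is finite dimensional. For $u\in\operatorname{dom}h^*$, the numbers $\langle y^k,u\rangle\le h(y^k)+h^*(u)$ are bounded above. So every cluster point of the bounded sequence $y^k/\sqrt k$ lies in $N$. Therefore $d(y^k|N)=o(\sqrt k)$. By (15), $\sqrt k\,\|c^k\|$ exceeds any given constant for all large $k$ with $h(y^k)>\lambda$. This gives (11) when $\varepsilon_k=O(k^{-1/2})$.

(ii) and (iii) We use Example 3.1, where $L=2$ and $\kappa<4$. Given numbers $T_j>0$, set
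$$y^k=T_j\big(1-|k-2l_j|/l_j\big)\hat y^j\qquad\text{for }l_j\le k\le3l_j,$$
and set $y^k=0$ for all other $k$. By (8), Proposition 4.1(ii), and the monotonicity of the tolerances, this is a run provided that
$$T_j\big(\|n_j\|+8\|p_j\|/l_j\big)\le\varepsilon_{3l_j},\qquad\forall j.\tag{16}$$
At $k=2l_j$, we have $g(y^k)=T_j^2/2$ and $x(y^k)=(0,T_j)$. Monotonicity also gives
$$\limsup_l\sqrt l\,\varepsilon_{3l}\ge3^{-1/2}\limsup_k\sqrt k\,\varepsilon_k.$$

For (ii), use (7a) and $T_j=j$. The left side of (16) is at most $j2^{j+5}l_j^{-1/2}$. Since the upper limit is infinite, we can choose the $l_j$ successively so that (16) holds.

For (iii), use (7b) and $T_j=T$. The left side of (16) equals $9Tl_j^{-1/2}$. Since the upper limit is positive, the $l_j$ can be chosen for any sufficiently small $T>0$. □

**Remark 4.1.** For the Han–Lou problem, (6) shows that every minimizing run satisfies $\|x(y^k)-x^*\|\to0$. This holds for all vanishing tolerances under (Q). It holds for the tolerances of Theorem 4.2(i) under (A) alone.

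**Remark 4.2.** Theorem 4.1 in Ref. 1 concerns exact runs. It assumes that $h\in\mathscr F_1$ and that $\nabla h_0$ is Lipschitz on each level set of $h$. The proof of Theorem 4.2(i) uses the Lipschitz property only between $y^{i,k}$ and $y^k$. For an exact run, these points lie in the initial level set. The assumption $h\in\mathscr F_1$ is therefore unnecessary in that theorem. This parallels the convergence of Dykstra's algorithm without a qualification condition, proved by Boyle and Dykstra (Ref. 11).

**Remark 4.3.** For the proximal gradient method, Schmidt, Le Roux, and Bach (Ref. 12) bound the objective gap at the averaged iterate, assuming that a minimizer exists. Their bound tends to zero when the partial sums of the errors are $o(\sqrt k)$. Theorem 4.2(i) concerns the iterates themselves, allows any number of blocks, and needs no minimizer. In finite dimension, it includes the borderline order $k^{-1/2}$.

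**Remark 4.4.** The necessity in Theorem 4.1 and the examples in Theorem 4.2 refer to the residual test (9). The inexact scheme of Remark 4.1 in Ref. 1 also imposes a descent test. We make no claim of necessity for that smaller class of runs.
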